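# Identification of Generic Quadratic Systems from Few State Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—Input-output data do not reveal state coordinates, and a linear system of order $n$ needs $n$ state snapshots to fix them. We ask how many are needed by a quadratic system that contains all squares $x_i^2$ and the products $x_ix_j$ along the edges of a known graph. We assume generic parameters and inputs, and one noise-free trajectory slightly longer than the number of parameters. Then $\Delta+2$ snapshots suffice, where $\Delta$ is the maximum degree of the graph. This holds for every $n\ge2$, at arbitrary snapshot times, and even with one input and one output. When non-adjacent vertices have at most $(n-3)/2$ common neighbors, we find the exact number, which is one for almost all graphs. If experiments can be repeated from rest, a generic system is recovered by linear algebra in polynomially many exact arithmetic operations. Repeated experiments of length $O(\sqrt{\log n})$ determine it up to linear coordinates, and this order is optimal for one input and one output.**

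***Index Terms*—Identification, Identifiability, Nonlinear systems, Convex relaxation.**

## I. Introduction

Nasir, Madani, and Davoudi [1] identify a dynamical system from its inputs, its outputs, and a few snapshots of its state. Their nonlinear model is quadratic: it contains every square $x_i^2$ and a known list of products $x_ix_j$. They solve the resulting equations by parabolic relaxation, and prove a recovery guarantee for the linear model only.

This raises a prior question: *how many snapshots does the quadratic model need?* A linear model needs at least $n$, since any change of coordinates that fixes the snapshots gives another solution. The quadratic model has more unknowns, so one might expect it to need more.

We show that it usually needs far fewer. The list of products defines a graph, and a generic system is determined by $\Delta+2$ snapshots, where $\Delta$ is the maximum degree. Under a condition on common neighbors, we give the exact threshold and count the solutions when there are finitely many. The main tool is that certain coefficients of the input-output response are affine functions of the hidden state. These *virtual snapshots* reduce the problem to linear changes of coordinates. They also give a direct algorithm when experiments can be repeated.

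Section II fixes notation, and Section III describes the problem, earlier work, and the algorithm. Section IV states and proves the main results. Section V applies them to parabolic relaxation, Section VI gives examples, and Section VII concludes.

## II. Notations and Terminologies

The unit vectors are $e_i$, and $\mathrm{GL}_n$ is the group of real invertible matrices. A quadratic form $q$ and its symmetric bilinear form share one symbol, and $q_{ij}=q(e_i,e_j)$. For a graph on $\{1,\dots,n\}$, the set $\mathcal N_i$ consists of $i$ and its neighbors. Vertices $i,j$ are *twins* if $\mathcal N_i=\mathcal N_j$.

*Generic* means outside a set of Lebesgue measure zero. All exceptional sets below are semialgebraic, and we use standard facts about such sets [2]. A polynomial map whose Jacobian is onto at one point pulls null sets back to null sets. We then say that its value is generic.

## III. Identification of Quadratic Systems

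### A. Problem Formulation

Fix a graph on $n\ge2$ vertices with maximum degree $\Delta$, and let
$$\mathcal Q=\operatorname{span}\{x_ix_j:\ 1\le i\le n,\ j\in\mathcal N_i\}.$$
The model [1, (25)] is
$$x[t+1]=f(x[t])+Bu[t],\qquad y[t]=Cx[t]+Du[t],\tag{1}$$
where $f(x)=Ax+Q(x)$ and $Q\in\mathcal Q^n$. There are $p\ge1$ inputs and $m\ge1$ outputs. The unknown $\theta=(A,B,C,D,Q,x[1])$ has
$$\nu=(n+m)(n+p)+n\dim\mathcal Q+n$$
entries. We observe $u[t],y[t]$ for $1\le t\le\tau$, and the snapshot matrix
$$X=\big[x[t_1]\ \cdots\ x[t_N]\big],\qquad 1\le t_1<\dots<t_N\le\tau+1.$$
The identification problem is to
$$\text{find all }\theta'\in\mathbb R^\nu\text{ that reproduce } y \text{ and } X \text{ under the input } u.\tag{2}$$

### B. State-of-the-Art Results

*1) Identifiability:* The shortest informative experiment for a linear system is known [3]. For polynomial systems, Sontag [4] proves that canonical realizations are unique up to polynomial isomorphism. His bound of $2r+1$ experiments for $r$ parameters [5] separates distinguishable parameters, without deciding which ones are distinguishable. For recurrent networks with suitable non-polynomial activations, that question is answered in [6]. The recent one-trajectory theory of [7] treats linearly parameterized equations whose solution is fully observed.

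*2) Algorithms:* The penalized relaxations of [1], [8] have local guarantees. The method of [9] fits continuous-time quadratic models by nonlinear optimization. The spectral method of [10] learns quadratic recurrent networks under rank conditions that require at least $n$ inputs and outputs.

*3) Symmetries:* The closest work comes from statistics. Draisma, Kuhnt, and Zwiernik [11] describe the linear maps that preserve the whole space $\mathcal Q$. They also show that $\kappa$ generic vectors, with $\kappa$ as in Definition 1, are necessary and sufficient to eliminate the identity component of this group. We use their description. Problem (2) also requires ruling out nonlinear changes of coordinates, and linear ones that keep the particular $Q$ inside $\mathcal Q^n$ without preserving $\mathcal Q$. To our knowledge, its snapshot threshold has not been studied.

### C. Virtual Snapshots

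Let $b$ be the first column of $B$, and $c^\top$ the first row of $C$. For $v=(v_0,\dots,v_{L-1})$, define
$$\xi_0=z+bv_0,\qquad \xi_j=f(\xi_{j-1})+bv_j,\qquad \Phi(z,v)=f(\xi_{L-1}).$$
Suppose an input leads to $x[t]=z$, where $t\ge2$. To *probe* this state, add $v_0e_1$ to $u[t-1]$, then apply $v_1e_1,\dots,v_{L-1}e_1$, and then apply zero. The first output at time $t+L$ is $c^\top\Phi(z,v)$.

Give $z_i$ weight $1$ and $v_j$ weight $2^j$. By induction, each monomial of $\xi_j$ has weight at most $2^j$, and each monomial of $\Phi$ has weight at most $2^L$. Hence, in $c^\top\Phi$, the coefficient of a monomial in $v$ of weight $2^L-1$ is affine in $z$. We stack these coefficients as
$$\Omega z+\omega\tag{3}$$
and call this vector a *virtual snapshot*. Treating response coefficients as observables is classical [4]. What we need is that the affine ones already determine $z$.

Let $\beta(k)$ count the monomials in $v_0,v_1,\dots$ of weight $k$. This is the binary partition function [12]. From now on, $L$ is the least positive integer with
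$$\beta(\delta)\ge n,\qquad \delta=\lfloor 2^L/(4L)\rfloor.$$
Since $n\geq 2$, we have $\delta\ge2$. Choosing the exponent of $v_j$ in $[0,2^{k-j}/k]$ for $1\le j\le k$ shows that $\beta(2^k)\ge2^{k(k-1)/2}k^{-k}$. As $\beta$ is nondecreasing,
$$L\le\sqrt{2\log_2n}+O(\log\log n).$$
The degree of $\Phi$ in $v_j$ is at most $2^{L-j}$. Thus (3) can be measured by interpolation on a grid of
$$\prod_{j=0}^{L-1}(2^{L-j}+1)\le3\cdot2^{L(L+1)/2}\le n^{1+o(1)}\tag{4}$$
repeated experiments.

### D. Direct Recovery

When $N\ge\Delta+2$, choose for each $i$ a nonzero $a_i\in\mathbb R^N$, supported on its first $|\mathcal N_i|+1$ entries, such that $Xa_i$ vanishes on $\mathcal N_i$.

**Algorithm 1** Recovery from Virtual Snapshots.

**Require:** Repeatable experiments from $x[1]=0$, and $N=\min\{n,\Delta+2\}$ snapshots at times $t_k\ge2$ along a reference input.

1. Probe the zero state at time $2$ to obtain $\omega$. Apply each $u[1]=e_j$ and probe $x[2]$ to obtain $D$ and $\Omega B$.
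2. Draw $\binom{n+2}{2}$ independent Gaussian inputs of length $2L+1$, each followed by zero. Let $z_k$ be the resulting states at time $2L+2$. Measure $Cz_k$, $\Omega z_k$, and $\Omega f(z_k)$.
3. Select $n$ independent rows of $[\Omega z_1\ \Omega z_2\cdots]$. Let $M$ denote the corresponding, still unknown, submatrix of $\Omega$.
4. Interpolate $\hat f=M\circ f\circ M^{-1}$ and $\hat C=CM^{-1}$. Let $\hat Q$ be the quadratic part of $\hat f$.
5. Probe the reference trajectory at the snapshot times to obtain $Z=MX$.
6. Solve the linear equations $MX=Z$ for $M$. If $N<n$, include the equations $\hat Q(Za_i,Me_i)=0$ for all $i$.

**Return:** $f=M^{-1}\circ\hat f\circ M$, $B=M^{-1}(MB)$, $C=\hat CM$, and $D$.

## IV. Theoretical Guarantees

**Definition 1.** *Let*
$$\mathcal U_k=\{i:\mathcal N_k\subseteq\mathcal N_i\},\qquad \kappa=\max_k|\mathcal U_k|.$$
*Let $\mu\ge1$ count the permutations of the twin classes that are induced by graph automorphisms and move only classes with $|\mathcal U_k|=\kappa$.*

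Since $k\in\mathcal U_k\subseteq\mathcal N_k$, we have $1\le\kappa\le\Delta+1$. The first theorem concerns a single trajectory and uses no repeated experiments.

**Theorem 1.** *Let $\tau\ge\nu+3L+3$, fix any snapshot times, and let $(\theta,u)$ be generic.*

*(i) For every graph, problem (2) has a unique solution if $N\ge\min\{n,\Delta+2\}$, and infinitely many if $N<\kappa$.*

*(ii) Suppose that*
$$2|\mathcal N_i\cap\mathcal N_j|\le n-3\quad\text{for all distinct non-adjacent } i,j.\tag{5}$$
*Then (2) has exactly $\mu$ solutions if $N=\kappa$, and exactly one if $N>\kappa$. The least number of snapshots for uniqueness is therefore $\kappa$ if $\mu=1$, and $\kappa+1$ otherwise.*

**Theorem 2.** *Let $x[1]=0$, and let $(A,B,C,D,Q)$ and the reference input be generic. With probability one, Algorithm 1 returns the true system in polynomially many exact arithmetic operations. Steps 1–4 determine it up to linear coordinates from at most $(n^2+p)n^{1+o(1)}$ experiments, each of length at most*
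$$3L+3\le(3+o(1))\sqrt{2\log_2n}.$$
*When $m=p=1$, any family of input-output experiments from rest that achieves this needs length at least $(1-o(1))\sqrt{2\log_2n}$.*

We use the following standard form of Sard's theorem.

**Lemma 1.** *Let $F$ be a rational map without poles on a nonempty Zariski-open subset of $\mathbb R^r$, and let $\rho$ be the largest rank of its Jacobian. For generic $\theta$, the Jacobian has rank $\rho$ on the entire fiber $F^{-1}(F(\theta))$. This fiber is a manifold of dimension $r-\rho$ with finitely many components.*

*Proof.* The points of rank less than $\rho$ form a null semialgebraic set. Stratifying it shows that its image has dimension less than $\rho$. Near any other point, $F$ is a submersion onto a manifold of dimension $\rho$, so the preimage of that image is null. The rest follows from the constant rank theorem and semialgebraicity. □

### A. Rank of the Virtual Snapshots

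State indices in this subsection are taken modulo $n$.

**Lemma 2.** *For generic $b\in\mathbb R^n$, the matrix*
$$W_{\alpha,i}=\prod_{j=0}^{L-1}b_{i+j}^{\alpha_j},$$
*whose rows are indexed by the monomials $v^\alpha$ of weight $2^L-1$, has rank $n$.*

*Proof.* Divide column $i$ by $b_i^{2^L-1}$. It then lists all monomials in $v_1,\dots,v_{L-1}$ of weight less than $2^L$, evaluated at
$$P_i=\big(b_{i+j}/b_i^{2^j}\big)_{j=1}^{L-1}.$$
It suffices to find, for each $i$, a polynomial of weight less than $2^L$ that vanishes at every $P_k$ with $k\ne i$, but not at $P_i$.

The point $P_k$ depends on the window $\{k,\dots,k+L-1\}$, which meets at most $2L-2$ other windows. The first coordinates of the points are distinct. Thus each $P_k$, $k\ne i$, whose window meets that of $i$ can be removed by an affine factor in $v_1$, of weight $2\le\delta$.

If other indices remain, then $n\ge2L$. Color them greedily with $2L-1$ colors so that windows of one color are disjoint. The points of one color, together with $P_i$, are at most $n$ independent generic points of $\mathbb R^{L-1}$. Polynomials of weight at most $\delta$ form a space of dimension $\beta(\delta)\ge n$, so one of them vanishes on that color and not at $P_i$.

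The product of all these factors has weight at most $(4L-3)\delta<2^L$. □

**Lemma 3.** *The following hold for generic $\theta$, and also for generic $\theta$ subject to $x[1]=0$.*

*(a) The matrix $\Omega$ has rank $n$.*

*(b) No nonzero polynomial of degree at most two vanishes on the set $\mathcal R$ of states reachable at time $2L+2$.*

*Proof.* Both are full-rank conditions on matrices that are polynomial in $\theta$, so one example suffices. Take $x[1]=0$, $A=0$, $Q_{i+1}(x)=x_i^2$, $c=(1,\dots,1)^\top$, and $b$ generic. This system is allowed by every graph. Put $g_0=v_0$, $g_j=g_{j-1}^2+v_j$, and $h=g_{L-1}^2$. Then
$$\Phi_{i+L}(z,v)=h(z_i+b_iv_0,\ b_{i+1}v_1,\dots,b_{i+L-1}v_{L-1}).$$

A monomial in $v_0,\dots,v_{j-1}$ of weight $2^j$ splits into two of weight $2^{j-1}$, by collecting its variables in order of decreasing weight. By induction, $h$ contains every monomial in $v_0,\dots,v_{L-1}$ of weight $2^L$ with a positive coefficient. Hence $\partial h/\partial v_0$ contains every monomial of weight $2^L-1$. Column $i$ of $\Omega$ lists the coefficients of
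$$h_i(v)=\frac{\partial h}{\partial v_0}(b_iv_0,\dots,b_{i+L-1}v_{L-1}).$$
So $\Omega$ is $W$ with its rows scaled by positive numbers, and (a) follows from Lemma 2.

Next, $\partial\Phi_{i+L}(0,v)/\partial v_0=b_ih_i(v)$, so the components of $\Phi(0,v)$ are linearly independent. The set $\mathcal K=\{\Phi(0,v):v\in\mathbb R^L\}$ therefore spans $\mathbb R^n$. It is a cone by weighted homogeneity. Two consecutive probes show that $\Phi(z,v)\in\mathcal R$ for all $z\in\mathcal K$.

Let $q$ have degree at most two and vanish on $\mathcal R$. Differentiating $q(\Phi(\varepsilon z,v))=0$ at $\varepsilon=0$ gives
$$\nabla q(\Phi(0,v))^\top\,\partial_z\Phi(0,v)\,z=0\qquad(z\in\mathcal K).$$
The matrix $\partial_z\Phi(0,v)$ is a permutation matrix times $\operatorname{diag}(h_i(v))$, so it is generically invertible. Hence the affine map $\nabla q$ vanishes on the spanning cone $\mathcal K$. Thus $q$ is constant, and so it is zero. □

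### B. Reduction to Linear Coordinates

**Proposition 1.** *Under the assumptions of Theorem 1, the solutions of (2) are in bijection with*
$$\mathcal S=\{T\in\mathrm{GL}_n:\ Q\circ T\in\mathcal Q^n,\ TX=X\}.$$
*Moreover, $(Q,X)$ is generic in $\mathcal Q^n\times\mathbb R^{n\times N}$ when $N\le n$.*

*Proof.* Let $\theta_t$ be $\theta$ with $x[1]$ replaced by $x[t]$. The map $(\theta,u)\mapsto(\theta_t,u)$ has an invertible Jacobian at $A=I$, $Q=0$. Hence $(\theta_t,u)$ is generic for each $t$.

*Step 1: One trajectory determines a response map.* Let $\rho_t$ be the generic rank of $\partial(y[1],\dots,y[t])/\partial\theta$. If $\rho_{t+1}=\rho_t$, the differentials of $y[t+1]$ generically lie in the span of those of $y[1],\dots,y[t]$. Applying this at $\theta_2$ with the shifted input, and using the chain rule, gives $\rho_{t+2}=\rho_{t+1}$. Since $\rho_t\le\nu$, the sequence is constant for $t\ge\nu$.

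Fix a generic $u[1],\dots,u[\nu]$. By Lemma 1, the parameters reproducing the first $\nu$ outputs form a manifold with finitely many components, on which the Jacobian of these outputs has rank $\rho_\nu$. For any continuation of the input, later outputs cannot raise this rank. They are therefore constant on each component.

These parameters thus give only finitely many polynomial maps from the next $3L+3$ inputs to the next $3L+3$ outputs. A generic continuation separates the distinct maps. Hence every solution $\theta'$ of (2) agrees with $\theta$ up to time $\nu+3L+3$ under *every* continuation.

*Step 2: The states are affinely related.* Put $t_*=\nu+2L+2$, and mark the quantities of $\theta'$ by primes. Probes at times $t_*$ and $t_*+1$ end by time $\nu+3L+3$. Formula (3) holds for all parameter values, so
$$\Omega x[t]+\omega=\Omega'x'[t]+\omega'\qquad(t=t_*,\,t_*+1)$$
under every continuation.

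Apply Lemma 3 to $\theta_{\nu+1}$. Part (a) gives $x[t]=Tx'[t]+d$, with the same $T,d$ at both times and for all continuations. By part (b), $T$ is invertible. The identities
$$f(x)+Bu=T\big(f'(T^{-1}(x-d))+B'u\big)+d,$$
$$Cx+Du=C'T^{-1}(x-d)+D'u$$
hold on $\mathcal R\times\mathbb R^p$, and hence everywhere by part (b).

*Step 3: The relation is linear and holds at all times.* For generic $(A,c,Q,x)$, neither of the systems
$$f(d)=d,\quad c^\top d=0,\tag{6a}$$
$$f(x+d)=f(x),\quad c^\top d=0\tag{6b}$$
has a solution $d\ne0$. Indeed, for fixed $(Q,x,d)$, each imposes $n+1$ independent affine conditions on $(A,c)$, while $d$ has only $n$ degrees of freedom.

Setting $x=d$ and $u=0$ in Step 2 gives (6a), so $d=0$. Thus $Tx'[t]$ is a trajectory of the true system with the observed input and output. It agrees with $x[t]$ from $t_*$ onward. Applying (6b) to each $\theta_t$ extends the agreement backward to $t=1$.

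So $\theta'$ is obtained from $\theta$ by the substitution $x=Tx'$. It belongs to the model exactly when $Q\circ T\in\mathcal Q^n$, and it matches the snapshots exactly when $TX=X$.

*Step 4: The snapshots are generic.* Let $N\le n$. Take $Q=0$, $u=0$, $x[1]=(1,\dots,1)^\top$, and $A$ diagonal with distinct positive entries. Then $X$ is a generalized Vandermonde matrix of rank $N$. Changes of coordinates move it in every direction while keeping $Q=0$, so the Jacobian of $(\theta,u)\mapsto(Q,X)$ is onto.

In particular, any $n$ states are generically independent, so distinct matrices $T$ give distinct solutions. □

### C. Counting the Coordinate Changes

For $N\le n$, all minors of a generic $X$ are nonzero. Any $N$ of its rows are independent, and any $N+1$ satisfy a single linear relation, which involves all of them.

**Lemma 4.** *Let $\Delta+2\le N\le n$, and let $(Q,X)$ be generic. Every $T\in\mathcal S$ satisfies the linear equations*
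$$TX=X,\qquad Q(Xa_i,Te_i)=0\quad(1\le i\le n),\tag{7}$$
*and their only solution is $T=I$.*

*Proof.* By the nonvanishing of minors, $w=Xa_i$ vanishes exactly on $\mathcal N_i$. Hence $q(w,e_i)=0$ for all $q\in\mathcal Q$. For $T\in\mathcal S$ we have $Tw=w$, and so
$$Q(w,Te_i)=(Q\circ T)(w,e_i)=0.$$

Conversely, let $T$ satisfy (7), and put $z=Te_i$. The functionals $q(w,\cdot)$, $q\in\mathcal Q$, form a space of dimension at most $n$. The $n$ generic components of $Q$ give a spanning set of this space, so $q(w,z)=0$ for all $q\in\mathcal Q$.

Taking $q=x_j^2$ gives $z_j=0$ for $j\notin\mathcal N_i$. Taking $q=x_jx_k$, with $k$ adjacent to such a $j$, then gives $z_k=0$. Thus $T_{ki}=0$ unless $\mathcal N_k\subseteq\mathcal N_i$. Row $k$ of $T-I$ is therefore supported on $\mathcal U_k$, and it annihilates $X$. Since $|\mathcal U_k|\le N$, it is zero. □

Let $\Gamma=\{T\in\mathrm{GL}_n:\mathcal Q\circ T=\mathcal Q\}$. We use the following description [11, Theorem 1.1 and Proposition 2.5]:

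> An invertible matrix belongs to $\Gamma$ if and only if, for some graph automorphism $\pi$, its $k$-th row is supported on $\mathcal U_{\pi(k)}$ for every $k$.

In particular, $\dim\Gamma=\sum_k|\mathcal U_k|$.

**Lemma 5.** *Assume (5). For generic $Q$, every $T\in\mathrm{GL}_n$ with $Q\circ T\in\mathcal Q^n$ belongs to $\Gamma$.*

*Proof.* The claim is trivial for the complete graph. Otherwise (5) gives $n\ge3$. We show that $n-1$ components of $Q$ leave finitely many cosets of $\Gamma$, and that the last component removes the unwanted ones.

Consider $F(T,\mathbf q)=\mathbf q\circ T^{-1}$ on $\mathrm{GL}_n\times\mathcal Q^{n-1}$. The kernel of its Jacobian at $(I,\mathbf q)$ is isomorphic to the space of matrices $H$ satisfying
$$q(He_i,e_j)+q(e_i,He_j)=0\tag{8}$$
for every component $q$ of $\mathbf q$ and all distinct non-adjacent $i,j$.

Choose $\sum_ix_i^2$ and $\sum_i ix_i^2$ as two of the components. They force $H_{ij}=H_{ji}=0$ for all such pairs. Equation (8) then becomes
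$$\sum_{k\in\mathcal N_i\cap\mathcal N_j}\big(q_{kj}H_{ki}+q_{ki}H_{kj}\big)=0.$$
By (5), this has at most $n-3$ unknowns, and its coefficients are distinct free entries of $q$. A generic choice of the other $n-3$ components forces all these unknowns to vanish, for every pair. Hence $H_{ki}=0$ whenever $\mathcal N_k\not\subseteq\mathcal N_i$, and the kernel has dimension at most $\dim\Gamma$.

The fiber of $F$ through any $(T_0,\mathbf q)$ is a copy of $\{T\in\mathrm{GL}_n:\mathbf q\circ T\in\mathcal Q^{n-1}\}$. By Lemma 1, for generic $\mathbf q$ this set is a manifold of dimension at most $\dim\Gamma$ with finitely many components. It is a disjoint union of cosets $T\Gamma$. Each coset is open in it, so there are finitely many.

For the last component $q$ of $Q$, the condition $q\circ T\in\mathcal Q$ depends only on $T\Gamma$. It is a proper linear condition on $q$ unless $T\in\Gamma$. A generic $q$ therefore excludes all other cosets. □

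*Proof of Theorem 1.* By Proposition 1, it suffices to count $\mathcal S$. If $N\ge n$, then $X$ has rank $n$ and $\mathcal S=\{I\}$. This agrees with (ii), since $\kappa=n$ only for the complete graph, where $\mu=1$. Assume now that $N<n$.

Lemma 4 gives uniqueness for $N\ge\Delta+2$. If $N<\kappa$, choose $k$ with $|\mathcal U_k|=\kappa$, and $w\ne0$ supported on $\mathcal U_k$ with $w^\top X=0$. For all small $\varepsilon$, the matrix $I+\varepsilon e_kw^\top$ lies in $\Gamma$ and fixes $X$. This proves (i).

For (ii), let $N\ge\kappa$. Lemma 5 gives $\mathcal S=\{T\in\Gamma:TX=X\}$. Take such a $T$, with automorphism $\pi$. Row $k$ of $TX=X$ expresses row $k$ of $X$ through the rows indexed by $\mathcal U_{\pi(k)}$. Since $|\mathcal N_k|=|\mathcal N_{\pi(k)}|$, we have $k\in\mathcal U_{\pi(k)}$ exactly when $k$ and $\pi(k)$ are twins.

- If they are twins, independence of the rows forces row $k$ of $T$ to be $e_k^\top$.
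- If they are not, the row equation is solvable only when $|\mathcal U_k|=|\mathcal U_{\pi(k)}|=N$. It then has exactly one solution, whose support is all of $\mathcal U_{\pi(k)}$.

Thus $T=I$ when $N>\kappa$. When $N=\kappa$, each permutation counted by $\mu$ gives one candidate. These candidates are distinct, because $\mathcal U_{\pi(k)}$ determines the twin class of $\pi(k)$.

It remains to check that each candidate is invertible. If $i\in\mathcal U_{\pi(k)}$ is not a twin of $\pi(k)$, then $\mathcal U_i\subsetneq\mathcal U_{\pi(k)}$, so the class of $i$ is fixed. The candidate is therefore block triangular. It is the identity on the fixed classes, and on the moved classes it has one square block in each block row and block column.

Suppose the block of a moved class $\mathcal C$ were singular. A nontrivial combination of the rows of $X$ indexed by $\mathcal C$ would then lie in the span of $\kappa-|\mathcal C|$ other rows. This contradicts the independence of any $\kappa$ rows. □

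### D. Analysis of the Algorithm

*Proof of Theorem 2.* By Lemma 3(b), the $\binom{n+2}{2}$ monomials of degree at most two in $x[2L+2]$ are linearly independent polynomials in the input. With probability one, interpolation of degree two at the points $z_k$ is therefore unique. In particular, these points span $\mathbb R^n$. By Lemma 3(a), Step 3 selects an invertible $M$, and Step 4 is exact.

The pair $(Q,X)$ is generic by Step 4 of Proposition 1, now using $b=(1,\dots,1)^\top$ and a unit impulse in place of the initial state. If $N=n$, then $M=ZX^{-1}$. Otherwise, a matrix $MT$ solves the equations of Step 6 exactly when $T$ solves (7), so Lemma 4 gives uniqueness.

Steps 1–4 use $O(n^2+p)$ virtual snapshots, taken no later than time $2L+3$. The stated costs follow from (4).

For the lower bound, let $m=p=1$. The output $y[t]$ has degree at most $2^{t-s}$ in $u[s]$. All experiments of length at most $\ell$ are thus determined by at most $6\ell\,2^{\ell^2/2}$ coefficients. If this number is less than $n$, the generic fiber of the coefficient map has codimension less than $n$. The characteristic polynomial of $A$ generically has a Jacobian of rank $n$, so it is not constant on that fiber. Identification up to linear coordinates therefore requires $6\ell\,2^{\ell^2/2}\ge n$. □

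## V. Extension to Parabolic Relaxation

The penalized relaxation [1, (34)] is a convex problem for model (1). We hold the snapshots fixed and read $\mathbf c_k$ for $\mathbf a_k$ in its constraints (31g)–(31h). Let $\zeta$ collect the unknown matrices, states, and monomial signals, and let $R(\zeta)$ be the residual of [1, (25)].

Each lifted square has a nonnegative slack, such as $\bar a_k-\|a_k\|_2^2$ or $s_i[t]-x_i[t]^2$. Collect these slacks in $\sigma$. Each pair of parabolic constraints bounds the error of a lifted product by half the sum of the slacks of its factors. Hence feasible points satisfy $\|R(\zeta)\|\le\gamma_0\|\sigma\|_1$ for a constant $\gamma_0$. The objective is a weighted squared distance from the initial guess, plus a sum of the slacks with weights in $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $N\ge\min\{n,\Delta+2\}$, or that (5) holds and $N\ge\kappa$. For every initial guess sufficiently close to the truth, the truth is the unique minimizer of the penalized parabolic relaxation.*

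*Proof.* For generic $u$, the generic fibers of $\theta\mapsto(y,X)$ are finite. By Lemma 1, its Jacobian is injective at the truth. The linearized dynamics determine all signal variations from the variation of $\theta$, so the Jacobian of $R$ is also injective at the truth $\zeta^*$. Nearby feasible points therefore satisfy $\|\zeta-\zeta^*\|\le\gamma\|\sigma\|_1$ for some $\gamma$.

If the guess is within $\varepsilon$ of the truth, the objective at such a point exceeds its value at the truth by at least
$$(\eta_{\min}-2\eta_{\max}\gamma\varepsilon)\|\sigma\|_1.$$
For small $\varepsilon$, this is positive unless $\sigma=0$, in which case the point is the truth. A strict local minimizer of a convex problem is its unique global minimizer. □

## VI. Examples

Table I lists graphs that satisfy (5), with the exact thresholds given by Theorem 1.

**Table I.** Least number of snapshots for generic uniqueness.

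| Graph of products | $\kappa$ | $\mu$ | Snapshots |
|---|---|---|---|
| No edges, $n\ge3$ | $1$ | $n!$ | $2$ |
| Cycle, $n\ge5$ | $1$ | $2n$ | $2$ |
| Tree, $n\ge5$, no two leaves share a neighbor | $2$ | $1$ | $2$ |
| Any other tree, $n\ge5$ | $2$ | $>1$ | $3$ |
| Triangle and an isolated vertex | $3$ | $1$ | $3$ |
| $r\ge2$ disjoint cliques of size $s$, $n\ge3$ | $s$ | $r!$ | $s+1$ |
| Complete graph | $n$ | $1$ | $n$ |

Disjoint cliques attain the bound $\Delta+2$ for every $\Delta$. The triangle with an isolated vertex is the graph of the synchronous machine in [1]. Its entry concerns generic coefficients on that graph, rather than the special coefficients of the machine.

**Example 1 (almost all graphs).** In a uniformly random graph, the number of common neighbors of a pair is binomial with mean $(n-2)/4$. An inclusion $\mathcal N_k\subseteq\mathcal N_i$ with $k\ne i$ has probability at most $(3/4)^{n-2}$. Hence (5) and $\kappa=1$ hold with probability tending to one. So does the absence of nontrivial automorphisms [13]. For almost all graphs, a single snapshot is therefore necessary and sufficient.

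**Example 2 (a condition such as (5) is needed).** Remove a perfect matching from the complete graph on an even number $n\ge6$ of vertices. Then $\kappa=1$. The fibers of
$$(T,Q,X)\mapsto(Q\circ T^{-1},\,TX,\,X)$$
are copies of $\mathcal S$. The dimension of the domain exceeds that of the target by $n^2/2-nN$. By Lemma 1, there are infinitely many solutions whenever $N<n/2$.

## VII. Conclusion

For a generic quadratic system observed without noise over a sufficiently long horizon, $\Delta+2$ snapshots suffice regardless of the order. Under condition (5), the exact number is $\kappa$ or $\kappa+1$, and parabolic relaxation is locally exact from $\kappa$ snapshots onward. Repeated experiments from rest allow recovery by linear algebra.

The exact threshold for graphs that violate (5) remains open. Algorithm 1 assumes exact data and arithmetic, and we make no claim about its sensitivity to noise.

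## References

[1] A. Nasir, R. Madani, and A. Davoudi, "System identification via parabolic relaxation," manuscript.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[3] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[4] E. D. Sontag, *Polynomial Response Maps*. Springer, 1979. See also arXiv:2609.36423, 2026.

[5] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, pp. 553–583, 2002.

[6] F. Albertini and E. D. Sontag, "For neural networks, function determines form," *Neural Networks*, vol. 6, pp. 975–990, 1993.

[7] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "One-shot identification of analytic systems," arXiv:2611.30470, 2026.

[8] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk, "Parabolic relaxation for quadratically-constrained quadratic programming – Part II: Theoretical & computational results," arXiv:2208.03625, 2022.

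[9] D. S. Karachalios, I. V. Gosea, L. Gkimisis, and A. C. Antoulas, "Data-driven quadratic modeling in the Loewner framework from input-output time-domain measurements," arXiv:2211.10635, 2022.

[10] H. Sedghi and A. Anandkumar, "Training input-output recurrent neural networks through spectral methods," arXiv:1603.00954, 2016.

[11] J. Draisma, S. Kuhnt, and P. Zwiernik, "Groups acting on Gaussian graphical models," *The Annals of Statistics*, vol. 41, no. 4, pp. 1944–1969, 2013.

[12] K. Mahler, "On a special functional equation," *Journal of the London Mathematical Society*, vol. 15, pp. 115–123, 1940.

[13] P. Erdős and A. Rényi, "Asymmetric graphs," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 14, pp. 295–315, 1963.
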